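# Matching bounds for the operator conjugate gradient method on a class of two-point boundary value problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The operator conjugate gradient (CG) method of Gilles and Townsend solves $-(au')'+cu=f$, $u(\pm1)=0$, with indefinite integration as a preconditioner. We determine its worst-case iteration count in exact arithmetic up to an additive constant, provided that $a>0$ is continuous with at most $p$ monotone pieces, and that $c>0$ and $\log c$ has variation at most $V$. The count is given by an explicit integral. The constant depends only on $p$ and $V$, and not on the tolerance, the contrast of $a$, or the size of $c$. For bounded measurable coefficients with $\inf a>0$ and $c\ge0$, we give a bound in terms of $\inf a$, $\sup a$, and $\|c\|_\infty$ that no bound in these three numbers can improve by more than an absolute number of iterations.

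## 1. Introduction

The CG method solves a positive definite linear equation by minimizing the energy norm of the error over a growing Krylov subspace. Gilles and Townsend [11] apply it, without discretization, to the boundary value problem

$$\mathcal Lu=-(au')'+cu=f\quad\text{on }\Omega=(-1,1),\qquad u(\pm1)=0. \tag{1.1}$$

Here $a,c\in L^\infty(\Omega)$ and $c\geq0$. We write $m=\operatorname{ess\,inf}a$ and $M=\operatorname{ess\,sup}a$, and assume that $m>0$ and $c\not\equiv0$. With the preconditioner $\mathcal R\phi=\int_{-1}^x\phi$, their main convergence result [11, Thm. 2.6, Cor. 2.8] is

$$\frac{\|u-u_k\|_{\mathcal L}}{\|u\|_{\mathcal L}}\le2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^k,\qquad \kappa=\frac{M+4\|c\|_\infty/\pi^2}{m}, \tag{1.2}$$

where $\|u\|_{\mathcal L}^2=\int (au'^2+cu^2)$.

We replace $\kappa$ by a condition number that decreases during the iteration, and we show that the resulting estimate is also a lower bound, up to a bounded shift in $k$. For $r>M$ and $t>0$, define

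$$\tau(r)=\frac1\pi\int_{-1}^1\frac{\sqrt{c(x)}}{r-a(x)}\int_0^{\pi/2}\sqrt{r-a(x)\cos^2\theta-m\sin^2\theta}\;d\theta\,dx, \tag{1.3}$$

$$r(t)=\inf\{r>M:\tau(r)\le t\},\qquad G(t)=\int_0^t\log\frac{\sqrt{r(s)/m}+1}{\sqrt{r(s)/m}-1}\,ds, \tag{1.4}$$

and set $G(t)=0$ for $t\le0$. Let $E_k$ be the supremum over $f$ of the relative error in (1.2). If $a$ is continuous with at most $p$ monotone pieces and $\log c$ has variation at most $V$, then we prove (see Theorem 3.4) that

$$\frac1{\cosh G(k+C)}\le E_k\le\frac1{\cosh G\!\left(k-\frac{V+2p}{4\pi}\right)},\qquad k\ge0, \tag{1.5}$$

where $C$ depends only on $p$ and $V$. We do not compute $C$. For the general coefficients and preconditioners of [11], Theorem 3.5 gives an upper bound of the same form.

As an example, take $-u''+10^8u=f$ with tolerance $10^{-10}$. The bound (1.2) asks for about 75,500 iterations, whereas Theorem 3.5 shows that 488 suffice. Proving that such a count is correct up to an additive constant raises three difficulties.

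**Problem 1.1.** The preconditioned operator can have infinitely many eigenvalues above $[m,M]$. Which of them still matter after $t$ steps? We write their approximate distribution as a superposition of arcsine measures, which produces the threshold $r(t)$ (see section 2.2).

**Problem 1.2.** A lower bound must cover polynomials that are small at the eigenvalues but large between them. We control these with a maximum principle that uses the surplus of eigenvalues below $r(t)$ (see section 3.2).

**Problem 1.3.** A constant factor in the error is worth about $\sqrt{r(t)/m}$ iterations, which is unbounded. We avoid that loss by estimating the extremal polynomial at every scale near $m$ (see section 3.3).

Refinements of the condition number bound have a long history. Winther [16] proved superlinear convergence for compact perturbations of the identity, which covers constant $a$; see [9] for recent upper bounds of this type. The outlier bounds of Axelsson and Lindskog [1] already give the order $\|c\|_\infty^{1/4}$ in the example above, with a larger constant. The insensitivity of the limiting rate to compact perturbations is treated in [13], and the spectrum for $c=0$ in [10].

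The closest work is by Beckermann and Kuijlaars [3, 4], who obtained integrals like (1.4) as $k$th-root asymptotics for sequences of matrices and studied their sharpness in that sense. Beckermann and Helart [2] turned such integrals into upper bounds for a single matrix, with a large universal prefactor. Their sharpness statement at fixed $k$ concerns polynomials that vanish at the outliers and are small on a whole interval, so it does not bound $E_k$ from below. For a fixed interval together with a sequence of points, Dukes and Zinchenko [8] found the limit, possibly infinite, of the minimax error divided by its geometric rate.

The form of $G$ and our method for the upper bounds come from these papers and from [7]. To our knowledge, the lower bound in (1.5) is new, as is the resulting determination of the iteration count to within a constant.

Section 2 reduces the problem to one about polynomials and describes the spectrum. Section 3 proves the upper and lower bounds. Section 4 evaluates them in three regimes and transfers them to MINRES.

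## 2. The worst-case error of the operator CG method

We use standard facts about subharmonic functions from [15]. Riesz measures are normalized so that $\log|z|$ has measure $\delta_0$.

### 2.1. Reduction to a polynomial problem

A preconditioner in [11] is a bounded operator $\mathcal R$ on $L^2(\Omega)$, with values in $H^1(\Omega)$, such that

$$\gamma_0\|\phi\|^2\le\|(\mathcal R\phi)'\|^2\le\gamma_1\|\phi\|^2,\qquad 0<\gamma_0\le\gamma_1. \tag{2.1}$$

As there, $\mathcal R$ is understood to map $\mathcal W_0=\{\phi:\mathcal R\phi\in H_0^1\}$ onto $H^1_0$. Let $\mathcal T$ be the self-adjoint operator on $\mathcal W_0$ with $\langle\mathcal T\phi,\phi\rangle=\|\mathcal R\phi\|_{\mathcal L}^2$. For $f\in L^2$ with $\mathcal R^*f\in\mathcal W_0$, the method runs CG on $\mathcal Tv=\mathcal R^*f$ from $v_0=0$ and returns $u_k=\mathcal Rv_k$. The supremum defining $E_k$ is over the nonzero $f$ of this kind.

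Let $\Sigma$ be the spectrum of $\mathcal T$, and let $N(\lambda)$ be the rank of its spectral projection for $(\lambda,\infty)$. Unless we say otherwise, $\mathcal R$ is indefinite integration. Then $\gamma_0=\gamma_1=1$, and $\mathcal W_0$ consists of the functions of mean zero.

If $\Sigma$ has at most $k$ points, then $E_k=0$. Otherwise we have the following operator version of a result of Greenbaum [12].

**Lemma 2.1.** *Suppose that $\Sigma$ has more than $k\ge1$ points. There are a real polynomial $P$ of degree $k$ and points $\xi_0<\dots<\xi_k$ in $\Sigma$ such that $|P|\le1$ on $\Sigma$ and $P(\xi_j)=(-1)^j$. For every preconditioner $E_k\le1/P(0)$, and equality holds for indefinite integration.*

*Proof.* By the alternation theorem, we may take for $P$ a multiple of the polynomial that minimizes $\max_\Sigma|\psi|$ subject to $\deg\psi\le k$ and $\psi(0)=1$. The relative CG error is the minimum of $\|\psi\|_{L^2(\mu_f)}$ over the same polynomials, where $\mu_f$ is the normalized spectral measure of $\mathcal T^{-1/2}\mathcal R^*f$. Hence $E_k\le1/P(0)$.

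Let $L_j$ be the Lagrange polynomials for the $\xi_j$. Then $\sum|L_j(0)|=P(0)$, so $\mu_*=\sum|L_j(0)|\delta_{\xi_j}/P(0)$ is a probability measure. Every admissible $\psi$ satisfies

$$1=\sum L_j(0)\psi(\xi_j)\le P(0)\|\psi\|_{L^2(\mu_*)}.$$

For indefinite integration, the functions $\mathcal R^*f$ include all smooth compactly supported functions of mean zero, so they are dense in $\mathcal W_0$. Since $\xi_j\in\Sigma$, it follows that $\mu_*$ is a weak limit of measures $\mu_f$. The minimum over $\psi$ is continuous at $\mu_*$, because the Gram matrix of $1,\lambda,\dots,\lambda^k$ is nonsingular there. This gives equality. ∎

We work with the function

$$h(z)=\log\left|P(z)+\sqrt{P(z)^2-1}\right|=\frac1\pi\int_0^\pi\log|2P(z)-2\cos\theta|\,d\theta\ \ge0 .$$

It is continuous, vanishes on $\Sigma$, and satisfies $\cosh h(0)=P(0)$. For $0<\theta<\pi$, the polynomial $P-\cos\theta$ has one zero in each $(\xi_{j-1},\xi_j)$. Therefore $h(\lambda+iy)$ increases with $|y|$, and the Riesz measure $\nu$ of $h$ consists of a unit mass spread over each of these intervals. In particular,

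$$\nu((\lambda,\infty))\le\#\{j:\xi_j>\lambda\}\le N(\lambda). \tag{2.2}$$

### 2.2. An effective condition number

Set

$$q=\frac12\int_{-1}^1\sqrt{c}\,dx,\qquad \Phi(z)=\frac1\pi\int_{-1}^1\sqrt{\frac{c}{z-a}}\,dx\quad(\operatorname{Re}z>M),$$

and let $d\sigma=-\Phi'(\lambda)\,d\lambda$ on $(M,\infty)$. Let $g_r$ be the Green function of the complement of $[m,r]$ with pole at infinity. Its Riesz measure is the arcsine measure $\omega_r$ of $[m,r]$. This subsection uses only that $m\le a\le M$ and $q>0$.

**Lemma 2.2.** *The function $\sqrt{r-m}\,\tau(r)$ is nonincreasing, and*

$$\frac q{\sqrt{r-m}}\le\tau(r)\le\frac{q\sqrt{r-m}}{r-M}. \tag{2.3}$$

*Moreover, $\int_0^\infty\omega_{r(t)}\,dt=\sigma$ on $(M,\infty)$.*

*Proof.* Translate $r$ and $a$ so that $m=0$. The inner integral in (1.3) equals $\frac\pi2\sqrt r\,{}_2F_1(-\frac12,\frac12;1;a/r)$. Euler's transformation gives

$$\tau(r)=\frac12\sum_{n\ge0}\frac{(\frac32)_n(\frac12)_n}{n!^2}\,r^{-n-1/2}\int_{-1}^1a^n\sqrt c\,dx .$$

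This proves the monotonicity and the lower bound. The upper bound is immediate from (1.3).

For $r>\lambda$ we have $\omega_r((\lambda,\infty))=\frac2\pi\arccos\sqrt{\lambda/r}$. Differentiating in $r$ and using Fubini's theorem, we find for $\lambda>M$ that

$$\int_0^\infty\omega_{r(t)}((\lambda,\infty))\,dt=\int_\lambda^\infty\frac{\sqrt\lambda\,\tau(r)}{\pi r\sqrt{r-\lambda}}\,dr=\frac1\pi\sum_{n\ge0}\frac{(\frac12)_n}{n!}\lambda^{-n-1/2}\int_{-1}^1a^n\sqrt c\,dx=\Phi(\lambda).$$

The middle step uses $\int_0^1s^n(1-s)^{-1/2}ds=2\,n!/(\frac32)_n$. ∎

Following Buyarov and Rakhmanov [6], we consider

$$U_t(z)=\int_0^tg_{r(s)}(z)\,ds,\qquad \nu_t=\int_0^t\omega_{r(s)}\,ds .$$

The function $U_t$ is continuous and subharmonic, with Riesz measure $\nu_t$. It increases with $|\operatorname{Im}z|$ and satisfies

$$0\le U_t\le t\,g_{r(t)},\qquad U_t(0)=G(t),\qquad U_t(z)\sim t\log|z|\quad(z\to\infty).$$

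By Lemma 2.2, $\nu_t\le\sigma$ on $(M,\infty)$, with equality on $(r(t),\infty)$.

### 2.3. The spectrum of the preconditioned operator

The lower bound requires some regularity of the coefficients.

**Assumption 2.3.** The function $a$ is continuous on $[-1,1]$, which is a union of at most $p$ intervals on which $a$ is monotone. The function $c$ is positive, and $\log c$ has total variation at most $V$.

For $\lambda>M$, put $\Lambda(\lambda)=\frac12\left(V+p\log\frac{\lambda-m}{\lambda-M}\right)$. The next lemma uses the classical Prüfer substitution.

**Lemma 2.4.** *Let $a$ and $c$ be Lipschitz and satisfy Assumption 2.3. Then $\Sigma$ consists of $[m,M]$ and a possibly finite or empty sequence of simple eigenvalues $\lambda_1>\lambda_2>\cdots$ in $(M,M+e^Vq^2]$. We have*

$$-1-\frac{\Lambda(\lambda)}{2\pi}\le N(\lambda)-\Phi(\lambda)\le\frac{\Lambda(\lambda)}{2\pi},\qquad\lambda>M. \tag{2.4}$$

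*There is an analytic function $S$ on $\operatorname{Re}z>M$ whose zeros are exactly the $\lambda_j$, and for $|z-\lambda_j|\le(\lambda_j-M)/2$,*

$$|S(z)|\le e^{2\Lambda(\lambda_j)+\pi|\operatorname{Im}\Phi(z)|},\qquad |S'(\lambda_j)|\ge q\,e^{-4\Lambda(\lambda_j)}\frac{\sqrt{\lambda_j-M}}{(\lambda_j-m)^2}. \tag{2.5}$$

*Proof.* The operator $\mathcal T\ge m$ is a compact perturbation of multiplication by $a$, compressed to a subspace of codimension one. Its essential spectrum is therefore $[m,M]$. Poincaré's inequality gives $\mathcal T\le M+\max c\le M+e^Vq^2$.

For $\operatorname{Re}z>M$, let $y$ solve

$$((z-a)y')'+cy=0,\qquad y(-1)=0,\qquad ((z-a)y')(-1)=1 .$$

Put $\beta=\sqrt{c(z-a)}$ and $S(z)=\beta(1)y(1)$. Then $S(z)=0$ exactly when $z$ is an eigenvalue of $\mathcal T$, and $y'$ spans the eigenspace. The functions $Y_\pm=(z-a)y'\pm i\beta y$ satisfy

$$Y_\pm'=\pm i\sqrt{\frac c{z-a}}\;Y_\pm\pm\frac{\beta'}{2\beta}(Y_+-Y_-),\qquad Y_\pm(-1)=1 .$$

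On the disk in (2.5) we have $\int|\beta'/\beta|\le2\Lambda(\lambda_j)$. The sign of $\operatorname{Im}\sqrt{c/(z-a)}$ does not depend on $x$. Gronwall's inequality for $\max|Y_\pm|$ now gives the first bound in (2.5).

For real $z=\lambda$ we have $\int|\beta'/\beta|\le\Lambda=\Lambda(\lambda)$. Writing $Y_+=|Y_+|e^{i\theta}$ gives

$$\theta'=\sqrt{\frac c{\lambda-a}}+\frac{\beta'}{2\beta}\sin2\theta,\qquad(\log|Y_+|)'=\frac{\beta'}\beta\sin^2\theta .$$

Thus $|\theta(1)-\pi\Phi(\lambda)|\le\Lambda/2$ and $e^{-\Lambda}\le|Y_+|\le e^\Lambda$. The number $N(\lambda)$ is the negative index of the form $\int((\lambda-a)w'^2-cw^2)$ on $H_0^1$. By Sturm's oscillation theorem it equals $\lceil\theta(1)/\pi\rceil-1$, which proves (2.4).

Finally, let $\lambda=\lambda_j$. Differentiating the equation in $\lambda$ and integrating against $y$ gives $((\lambda-a)y'\,\partial_\lambda y)(1)=-\int y'^2$. Since $\int(\lambda-a)y'^2=\int cy^2$, we have

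$$\int y'^2\ge\frac1{2(\lambda-m)}\int\frac{|Y_+|^2}{\lambda-a}\ge\frac{e^{-2\Lambda}}{(\lambda-m)^2}.$$

The second bound in (2.5) follows, because $|(\lambda-a)y'|\le e^\Lambda$ and $\beta(1)\ge e^{-V/2}q\sqrt{\lambda-M}$. ∎

## 3. Convergence theory with matching bounds

### 3.1. An upper bound from the eigenvalue count

The following argument adapts the Green function representation of [7] and [8, Sec. 2.3]. Compare also [2, Cor. 1.6 and Thm. 1.7].

**Lemma 3.1.** *Let $\Phi$ and $G$ be formed from any data $(m,M,a,c)$ as in section 2.2. Suppose that, for some preconditioner, $\Sigma\subset[m,\infty)$ and*

$$N(\lambda)\le\Phi(\lambda)+A_0+A_1\log\frac{\lambda-m}{\lambda-M}\qquad(\lambda>M),$$

*where $A_0,A_1\ge0$. Then $E_k\le1/\cosh G(k-A_0-2A_1)$.*

*Proof.* We may assume that $t=k-A_0-2A_1>0$ and that Lemma 2.1 applies. Let $r=r(t)$. The Green function of the complement of $[m,r]$ with pole at $\lambda>r$ takes at $0$ the value

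$$\Gamma(\lambda)=2\operatorname{artanh}\big(s\sqrt{m/r}\big),\qquad s=\sqrt{\frac{\lambda-r}{\lambda-m}}\in(0,1).$$

This increases from $0$ to $g_r(0)$. Since $h\ge0$ on $[m,r]$, the Riesz decomposition of $h$ outside $[m,r]$ gives

$$h(0)\ge k\,g_r(0)-\int_r^\infty\nu((\lambda,\infty))\,d\Gamma(\lambda).$$

The corresponding formula for $g_{r'}$ with $r'\ge r$ is an equality, since $g_{r'}$ vanishes on $[m,r]$. Integrating it and using Lemma 2.2, we obtain $G(t)=t\,g_r(0)-\int_r^\infty\Phi\,d\Gamma$.

Next, $\log\frac{\lambda-m}{\lambda-M}\le-2\log s$, which decreases in $s$ and has mean $2$ on $(0,1)$. The density $d\Gamma/ds$ increases. By Chebyshev's integral inequality, $\int_r^\infty(N-\Phi)\,d\Gamma\le(A_0+2A_1)g_r(0)$. Together with (2.2), these relations give $h(0)\ge G(t)$. ∎

### 3.2. Growth of polynomials that are bounded on the spectrum

In this subsection and the next, the hypotheses of Lemma 2.4 hold, and $C,C_0,C_1$ denote positive constants that depend only on $p$ and $V$. The set $\Sigma$ is infinite: if $m=M$, then $\mathcal T-m$ is compact and injective.

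We have $\tau(r)\to\infty$ as $r\downarrow M$. For $m=M$ this follows from (2.3). For $m<M$ it holds because the inner integral in (1.3) is at least $\sqrt{r-m}$, and $1/(M-a)$ is not integrable for Lipschitz $a$. Hence $\tau(r(t))=t$.

To *normalize at $t$* means to replace $z$, $a$, and $c$ by $(z-m)/d$, $(a-m)/d$, and $c/d$, where $d=r(t)-m$. The functions $N,\Phi,\tau,U_t,h,S$ are carried along, and (2.3)–(2.5) are unchanged. After normalization,

$$m=0\le M<1=r(t),\qquad (1-M)t\le q\le t . \tag{3.1}$$

The next lemma is a sampling inequality. That a surplus of sample points over a Riesz measure yields such inequalities is an idea used by Berndtsson and Ortega-Cerdà [5]. Rakhmanov [14] proved related polynomial bounds for equispaced points.

**Lemma 3.2.** *There is $C_0\ge1$ with the following property. Let $n,k\ge1$ be integers, let $t\ge nk+C_0$, and normalize at $t$. Then there is a function $B\ge0$ such that*

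$$n\,h(z)\le U_t(z)+B(z)\qquad\text{if }|\operatorname{Im}z|\ge1/t\text{ or }z\le-1, \tag{3.2}$$

*and*

$$\begin{gathered}B(z)\le C\log(2+|z|)\quad(z\le-1),\qquad B(\tfrac12+iy)\le C\big(|y|^{-1/4}+\log(2+|y|)\big),\\ \int_{1/4}^{1/2}B(\lambda+i/t)^2\,d\lambda\le C .\end{gathered} \tag{3.3}$$

*Proof.* Let $Q=T_n\circ P$, where $T_n$ is the Chebyshev polynomial. Then $\deg Q=nk$, $|Q|\le1$ on $\Sigma$, and $nh\le\log^+|Q|+\log3$. We construct a majorant of $\log|Q|$. Losses are measured by

$$\ell(z)=1+\big|\log|z-M|\big|+\Big(\log^+\frac M{|z-M|}\Big)^2,\qquad\ell_j=\ell(\lambda_j).$$

Note that $\Lambda(\lambda_j)\le C\ell_j$, and that $\lambda_j$ and $\lambda_j-M$ lie between $e^{-C\ell_j}$ and $e^{C\ell_j}$. Also, $\ell$ varies by a bounded factor on every disk $|\zeta-z|\le|z-M|/2$.

*Step 1: the potential of the counting error.* Put $D=N-\Phi$. By (2.4), $|D(\lambda)|\le C\big(1+\log^+\frac M{\lambda-M}\big)$. Define

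$$W(z)=\operatorname{Re}\int_M^\infty D(\lambda)\Big(\frac1{\lambda-z}-\frac1{\lambda-M+1}\Big)d\lambda .$$

Integration by parts shows that, locally in $\mathbb C\setminus\{M\}$, the function $W$ is a harmonic function plus the logarithmic potential of $\sum\delta_{\lambda_j}-\sigma$. This also defines $W$ on $(M,\infty)$. We claim that

$$|W(z)|\le C\,\ell(z)\log\frac{2|z-M|}{\operatorname{dist}(z,[M,\infty))}. \tag{3.4}$$

Write $\varrho=|z-M|$ and $\xi=\lambda-M$. Where $|\lambda-z|\ge\varrho/2$, the kernel has modulus at most $5(1+\varrho)/((\xi+\varrho)(\xi+1))$. The integral of this against $1+\log^+(M/\xi)$ is at most $C\ell(z)$. Where $|\lambda-z|<\varrho/2$, we have $|D|\le C\ell(z)$, and integrating the kernel gives the logarithm in (3.4).

For fixed $t$, the function $W$ is bounded near infinity. Indeed, for large $\lambda$ we have $D=-\Phi=O(\lambda^{-1/2})$ and $D'=O(\lambda^{-3/2})$.

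*Step 2: disks around the eigenvalues.* The function $\chi=\log|S|-\pi|\operatorname{Im}\Phi|-W$ is harmonic for $\operatorname{Re}z>M$, because the three Riesz measures cancel. On the circle $|z-\lambda_j|=(\lambda_j-M)/2$, (2.5) gives $\chi\le C\ell_j+|W|$. By (3.4) and the Poisson formula,

$$\chi\le C\ell_j\qquad\text{for }|z-\lambda_j|\le(\lambda_j-M)/4 .$$

Since $\lambda_j-M\le e^Vq^2$, we have $q\ge e^{-C\ell_j}$. On the disk in (2.5), $|\Phi'|\le q(\lambda_j-M)^{-3/2}$. Hence there is a disk about $\lambda_j$ of radius $e^{-C\ell_j}/q\le(\lambda_j-M)/4$ on which $\pi|\operatorname{Im}\Phi|\le1$ and $|S|\le e^{C\ell_j}$. Also $|S'(\lambda_j)|\ge qe^{-C\ell_j}$.

Set $d_j=e^{-C_1\ell_j}/t$, and recall that $q\le t$. If $C_1$ is large enough, the disk $|z-\lambda_j|\le4d_j$ lies inside the previous one, and Cauchy's estimates give $|S(z)|\ge\frac12|S'(\lambda_j)||z-\lambda_j|$ on it. It therefore contains no other eigenvalue, so the disks $|z-\lambda_j|\le2d_j$ are disjoint. Moreover,

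$$W\ge\log(q/t)-C\ell_j\qquad\text{on }\mathcal A_j=\{d_j\le|z-\lambda_j|\le2d_j\}. \tag{3.5}$$

*Step 3: the majorant.* Define

$$b(z)=1+\operatorname{Re}\Big(\frac z{z-M}\Big)^{1/4}-\log|z-M|,\qquad J(z)=\sum_j\frac1{2j^2}\log\frac{|z-\lambda_j|}{1+\lambda_j},$$

$$H=U_t+W+Ab-6\log|z-1|-J,$$

where $A$ is a large constant to be fixed. Until then, $C$ is independent of $A$, while $C_A$ may depend on it.

The function $b$ is harmonic off $[0,M]$. Off that interval, $H$ has Riesz measure $\sum\delta_{\lambda_j}-\mu$, where

$$\mu=(\sigma-\nu_t)+6\delta_1+\sum_j\frac{\delta_{\lambda_j}}{2j^2}\ \ge0 .$$

Since $\operatorname{Re}w^{1/4}\ge|w|^{1/4}/\sqrt2$, we have $\ell\le C(b+2\log(1+|z|))$. Also $J\le\log(1+|z|)$. Thus

$$H\ge U_t+W+\frac AC\,\ell-6\log|z-1|-(2A+1)\log(1+|z|). \tag{3.6}$$

Let $\eta_j=\min\{1,\mu(\{|z-\lambda_j|\le d_j\})\}>0$. We claim that, if $A$ and then $C_0$ are large enough,

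$$e^{-H(z)}\le C_A\,e^{-\ell_j}\eta_j\qquad(z\in\mathcal A_j). \tag{3.7}$$

Suppose first that $\lambda_j\le1$. By Lemma 2.2, the density of $\sigma-\nu_t$ at $\lambda\in(M,1)$ is

$$\int_t^{\tau(\lambda)}\frac{ds}{\pi\sqrt{\lambda(r(s)-\lambda)}}\ge\frac{t(\lambda^{-1/2}-1)}{\pi\sqrt{\lambda(1-\lambda)}}\ge\frac{t\sqrt{1-\lambda}}{2\pi}.$$

On $[\lambda_j-d_j,\lambda_j-d_j/2]$ we have $1-\lambda\ge|z-1|/4$, so $\eta_j\ge e^{-C\ell_j}|z-1|^{1/2}$. By (3.1), $q/t\ge\lambda_j-M\ge e^{-\ell_j}$. Since $|z|\le2$, (3.7) follows from (3.5) and (3.6) for large $A$.

Suppose now that $\lambda_j>1$. By (2.4), $j=N(\lambda_j)+1\le te^{C\ell_j}$, so $\eta_j\ge t^{-2}e^{-C\ell_j}$. By (3.5) and $q\ge e^{-C\ell_j}$, we have $W\ge-\log t-C\ell_j$. It therefore suffices to prove

$$U_t(z)-6\log|z-1|\ge3\log t+(2A+1)\log(1+|z|)-C_A . \tag{3.8}$$

This is clear if $|z-1|\le8/t$. Otherwise $\xi=\operatorname{Re}z-1\ge|z-1|-4d_j\ge|z-1|/2$. Put $r'=1+\frac12\min\{\xi,1\}$. Lemma 2.2 gives $\tau(r')\le t/\sqrt{r'}$, and so

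$$U_t(z)\ge t\big(1-r'^{-1/2}\big)g_{r'}(1+\xi)\ge\begin{cases}t\xi^{3/2}/C,&\xi\le1,\\ t\log(1+\xi)/C,&\xi\ge1.\end{cases}$$

For $\xi\le1$, we use $t\xi^{3/2}/C\ge4\log(t\xi^{3/2})-C=4\log t+6\log\xi-C$ to obtain (3.8). For $\xi\ge1$, (3.8) holds once $t\ge C_0$ is large in terms of $A$. This proves (3.7).

Enlarging $A$ if necessary, (3.4) and (3.6) also give

$$H\ge\ell-C_A\qquad\text{for }\operatorname{Re}z\le M,\ |z|\le2,\ z\notin[0,M]. \tag{3.9}$$

We now fix $A$, and take $C_0>A+7$ large enough for (3.7).

*Step 4: the maximum principle.* Let $F=|Q|e^{-H}$, and let $X$ be the complement of $[0,M]$ and of the disks $|z-\lambda_j|<d_j$. The function $\log F$ is subharmonic off $\Sigma$, and $F\to0$ at infinity because $t>nk+A+7$. By (3.9), the upper limits of $F$ on $[0,M)$ are at most a constant $C$, and $F\to0$ as $z\to M$ with $\operatorname{Re}z\le M$.

Let $F_*$ be the larger of this constant and the supremum of $F$ over the circles $|z-\lambda_j|=d_j$. If there are any circles, that supremum is attained, because (3.7) makes $F$ tend to $0$ on them as $j\to\infty$.

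We show that $F\le F_*$ on $X$. Let $v=\log^+(F/F_*)$ on $X$ and $v=0$ elsewhere. Then $v$ is subharmonic on $\mathbb C\setminus\{M\}$ and vanishes near infinity. Near $M$, (3.6) gives $v\le|W|+O(1)$. The submean inequality on disks of radius $|z-M|/2$ and (3.4) then give $v=O(\ell)$.

Thus $v(M+1/\zeta)$ is subharmonic on $\mathbb C$, is bounded for $\operatorname{Re}\zeta\le0$, and is $O(\log^2|\zeta|)$ at infinity. By the Phragmén–Lindelöf theorem it is bounded. It is therefore constant, and so it is zero.

It remains to bound $F_*$ when $F_*=F(z_*)$ with $|z_*-\lambda_j|=d_j$. Put $F_1=|Q-Q(\lambda_j)|e^{-H}$. By (3.7), $|F-F_1|\le C\eta_j$ on $\mathcal A_j\subset X$. The zero of $Q-Q(\lambda_j)$ cancels the mass $\delta_{\lambda_j}$, so $\log F_1$ is subharmonic on $|z-\lambda_j|\le2d_j$, with Riesz measure at least $\mu$.

The Green function of this disk is at least $\log\frac54$ at any two points of $|z-\lambda_j|\le d_j$. The Poisson–Jensen formula gives

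$$F_*\le C\eta_j+(\tfrac45)^{\eta_j}(F_*+C\eta_j)\le(1-\tfrac15\eta_j)F_*+2C\eta_j .$$

Hence $F_*\le10C$. We conclude that $\log|Q|\le H+C$ on $X$.

*Step 5: the bounds on $B$.* Since $d_j<1/t$, (3.2) holds with $B=|H-U_t|+C$. The two pointwise bounds in (3.3) follow from (3.4), the formula for $b$, and

$$-\log\Big(1+\frac{1+|z|}{|z-\lambda_j|}\Big)\le\log\frac{|z-\lambda_j|}{1+\lambda_j}\le\log(1+|z|).$$

On the segment $[\frac14,\frac12]+i/t$, the function $b$ and each of these logarithms have $L^2$ norm at most $C$. The same then holds for $J$. Finally, $W$ differs there by at most $C$ from a fixed multiple of the conjugate Poisson integral of $D\mathbf 1_{[M,2]}$. That operator is bounded on $L^2$, and $\|D\mathbf 1_{[M,2]}\|_2\le C$. ∎

For $\lambda\in[\frac14,\frac12]$ we have $U_t(\lambda+i/t)\le t\,g_1(\lambda+i/t)\le C$. Since $h$ increases with $|\operatorname{Im}z|$, Lemma 3.2 also gives

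$$n\,h(\lambda+iy)\le C+B(\lambda+i/t),\qquad\lambda\in[\tfrac14,\tfrac12],\quad|y|\le1/t. \tag{3.10}$$

### 3.3. The lower end of the spectrum

The freedom to choose $n$ in Lemma 3.2 shows that $h$ is small near $m$.

**Lemma 3.3.** *Let $t=k+C_0$ and normalize at $t$. Then $\int_0^{1/2}h(\lambda)\lambda^{-3/2}\,d\lambda\le C$.*

*Proof.* For $j\ge0$, put $s=2^{-j}$ and $I=[s/4,s/2]$. If $M\ge s/2$, then $h=0$ on $I$, so assume that $M<s/2$.

Let $n=\lfloor s^{-1/2}\rfloor$. By Lemma 2.2, $\tau(s)\ge nt\ge nk+C_0$. We apply (3.10) and (3.3) with $\tau(s)$ in place of $t$, which rescales $I$ to $[\frac14,\frac12]$. This gives

$$\int_Ih^2\,d\lambda\le Cs/n^2\le Cs^2 .$$

The real set $\{h>0\}=\{|P|>1\}$ consists of at most $k+1\le t$ intervals, none of which meets $\Sigma$. On $I'=I\cap[M+s^{3/2},\infty)$, (2.4) gives $|N-\Phi|\le C(1+j)$. Since $M<\frac12$, (3.1) gives

$$|\Phi'(\lambda)|\ge\frac q\pi\lambda^{-3/2}\ge\frac t{2\pi}s^{-3/2}\qquad(\lambda\in I').$$

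As $N$ is constant on each of the intervals, each meets $I'$ in length at most $C(1+j)s^{3/2}/t$. Also $h=0$ on $[0,M]$. Therefore $|I\cap\{h>0\}|\le C(1+j)s^{3/2}$.

By the Cauchy–Schwarz inequality, $\int_Ih\lambda^{-3/2}\,d\lambda\le C\sqrt{1+j}\;2^{-j/4}$. Summing over $j$ completes the proof. ∎

### 3.4. The two-sided bound

For $0<\epsilon<1$, let $K(\epsilon)$ be the least $k$ with $E_k\le\epsilon$. Define $t_\epsilon$ by $G(t_\epsilon)=\operatorname{arccosh}(1/\epsilon)$.

**Theorem 3.4.** *Let $a$ and $c$ satisfy Assumption 2.3, and let $\mathcal R$ be indefinite integration. There is a constant $C=C(p,V)$ such that (1.5) holds for every $k\ge0$. Consequently,*

$$t_\epsilon-C\le K(\epsilon)\le t_\epsilon+1+\frac{V+2p}{4\pi},\qquad0<\epsilon<1 .$$

*Proof.* The case $k=0$ is trivial. Let $k\ge1$, and suppose first that $a$ and $c$ are Lipschitz. The upper bound follows from (2.4) and Lemma 3.1, with $A_0=V/(4\pi)$ and $A_1=p/(4\pi)$.

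For the lower bound, normalize at $t=k+C_0$. The origin moves to a point $z_0<0$. We claim that

$$h(z_0)\le U_t(z_0)+C\,g_1(z_0),\qquad\text{where }g_1(z_0)=2\operatorname{arcsinh}\sqrt{|z_0|}. \tag{3.11}$$

If $z_0\le-1$, this is Lemma 3.2 with $n=1$.

If $-1<z_0<0$, consider $h-U_t$ on the domain $\{\operatorname{Re}z<\frac12\}\setminus[0,\frac12)$. It is harmonic there, is continuous up to the boundary, and grows at most logarithmically. On the slit it equals $h$. On the line $z=\frac12+iy$ it is at most $C(|y|^{-1/4}+\log(2+|y|))$. This follows from (3.3), together with (3.2) for $|y|\ge1/t$ and (3.10) for $|y|<1/t$.

The map $w=\sqrt{z(z-1)}$ takes the domain onto the right half-plane, and takes $z_0$ to a point $w_0\le\sqrt{2|z_0|}\le g_1(z_0)$. On the boundary, the Poisson kernel is at most $w_0/(\pi|w|^2)$. Here $|w|^2=\lambda(1-\lambda)$ on the slit and $|w|^2=y^2+\frac14$ on the line. Hence

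$$(h-U_t)(z_0)\le Cw_0\left(\int_0^{1/2}\frac{h(\lambda)}{\lambda^{3/2}}\,d\lambda+\int_0^\infty\frac{y^{-1/4}+\log(2+y)}{(y^2+\frac14)^{3/2}}\,y\,dy\right).$$

Lemma 3.3 now proves (3.11).

In the original coordinates, (3.11) reads $h(0)\le G(t)+CG'(t)$. Since $G$ is convex, $h(0)\le G(k+C_0+C)$. The lower bound follows from Lemma 2.1.

For general $a$ and $c$, interpolate $a$ piecewise linearly on fine grids that contain the endpoints of its monotone pieces. Extend $\log c$ by constants and mollify it. These approximations preserve $m$, $M$, and Assumption 2.3. They converge uniformly and in $L^1$, respectively, so the operators converge in norm. The functions $\Phi$, $\tau$, $r$, and $G$ converge pointwise.

Under norm convergence $N(\lambda)$ is lower semicontinuous, so the upper bound in (2.4) persists and Lemma 3.1 applies. The quantity $E_k=\min_\psi\|\psi(\mathcal T)\|$ is upper semicontinuous, so the lower bound persists too. ∎

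The right-hand sides that approach the worst case may depend on $k$. A particular $f$ can converge faster.

### 3.5. General coefficients and preconditioners

Without Assumption 2.3, we compare with constant coefficients. Let $G_*$ be defined by (1.3) and (1.4), with $m$ replaced by $\gamma_0m$, both $a$ and $M$ by $\gamma_1M$, and $c$ by $\gamma_1\|c\|_\infty$.

**Theorem 3.5.** *Let $a,c\in L^\infty(\Omega)$ with $m>0$ and $0\le c\not\equiv0$, and let $\mathcal R$ be any preconditioner as in section 2.1. Then*

$$E_k\le\frac1{\cosh G_*(k)},\qquad k\ge0 .$$

*For indefinite integration, the supremum of $E_k$ over all coefficients with given $m$, $M$, and $\|c\|_\infty$ is at least $1/\cosh G_*(k+C_*)$, where $C_*$ is an absolute constant.*

*Proof.* By (2.1), $\mathcal T\ge\gamma_0m$ and $\mathcal R$ is injective. Let $\lambda>\gamma_1M$, and let $\phi\neq0$ lie in the spectral subspace for $(\lambda,\infty)$. Then $y=\mathcal R\phi$ satisfies $\|c\|_\infty\|y\|^2>(\lambda/\gamma_1-M)\|y'\|^2$. The Dirichlet eigenvalues of $-y''$ are $(j\pi/2)^2$, so

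$$N(\lambda)\le\frac2\pi\sqrt{\frac{\gamma_1\|c\|_\infty}{\lambda-\gamma_1M}} .$$

The right-hand side is the function $\Phi$ for the data that define $G_*$. The upper bound follows from Lemma 3.1 with $A_0=A_1=0$.

For the second statement, take $c$ constant and $a_n(x)=\min\{M,m+n(x+1)\}$. Assumption 2.3 holds with $p=1$ and $V=0$, and the corresponding functions $G$ converge to $G_*$ as $n\to\infty$. Theorem 3.4 gives the claim with $C_*=C(1,0)$. ∎

For indefinite integration, Jensen's inequality in (1.3) shows that the condition number appearing in $G_*$ at step $t$ is at most

$$\frac1m\left(M+\frac{\sqrt{\|c\|_\infty(M-m)/2}}{t}+\frac{\|c\|_\infty}{t^2}\right).$$

The contribution of $c$, which is permanent in (1.2), therefore decays with $t$. For small $k$ the bound (1.2) can be the smaller of the two, but by Theorem 3.5 it never gains more than an absolute number of iterations.

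## 4. Explicit iteration counts

### 4.1. Three regimes

**Corollary 4.1.** *Under the hypotheses of Theorem 3.4, put $\hat q=\frac1{2\sqrt m}\int_{-1}^1\sqrt c\,dx$.*

1. *If $a$ is constant, then*
$$G(t)=2t\operatorname{arcsinh}(t/\hat q)-2\sqrt{t^2+\hat q^2}+2\hat q .$$

2. *If $a$, $V$, and $\epsilon$ are fixed and $\hat q\to\infty$, then*
$$K(\epsilon)=\sqrt{\hat q\,\operatorname{arccosh}(1/\epsilon)}+O(1).$$

3. *Fix $a$ and $c$ with $m<M$, and let $\rho=\frac{\sqrt M-\sqrt m}{\sqrt M+\sqrt m}$. Up to factors bounded above and below independently of $k$,*
$$E_k\asymp\rho^k\exp\left(\int_M^\infty\min\{k,\tau(r)\}\,\frac{\sqrt m\,dr}{\sqrt r\,(r-m)}\right).$$
*In particular, $E_k=O(\rho^k)$ if and only if $\log(M-a)\in L^1(\Omega)$. In all cases,*
$$E_k=\rho^kk^{\alpha+o(1)},\qquad\alpha=\frac1\pi\sqrt{\frac m{M(M-m)}}\int_{\{a=M\}}\sqrt c\,dx .$$

*Proof.* We have $G'(t)=2\operatorname{arcsinh}\sqrt{m/(r(t)-m)}$, and (2.3) gives

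$$q^2/t^2\le r(t)-m\le q^2/t^2+2(M-m).$$

Integration proves the first statement. The same bounds give $G(t)=(t^2/\hat q)(1+O(t^2/\hat q^2))$, which proves the second.

For the third, $G'\le\log(1/\rho)$, so (1.5) gives $E_k\asymp e^{-G(k)}$. Now use

$$\log(1/\rho)-G'(t)=\int_M^{r(t)}\frac{\sqrt m\,dr}{\sqrt r\,(r-m)}$$

and Fubini's theorem. Near $M$ we have $\tau(r)\asymp\int(r-a)^{-1}dx$, which is integrable in $r$ exactly when $\log(M-a)\in L^1$. Finally, dominated convergence gives

$$(r-M)\tau(r)\to\frac{\sqrt{M-m}}\pi\int_{\{a=M\}}\sqrt c\,dx\qquad(r\downarrow M),$$

which yields $\alpha$. ∎

The criterion for $E_k=O(\rho^k)$ expresses, in terms of the coefficients, the summability condition on the eigenvalues in [8]. When it fails, Corollary 4.1 gives the growth of $E_k/\rho^k$ up to a bounded factor.

### 4.2. The MINRES method

The operator MINRES method [11, Sec. 4.2] minimizes $\|\mathcal R^*f-\mathcal Tv_k\|$ over the same Krylov subspaces. The proof of Lemma 2.1 applies with $\mu_f$ replaced by the normalized spectral measure of $\mathcal R^*f$. Theorems 3.4 and 3.5 and Corollary 4.1 therefore hold, under the same hypotheses, for the worst-case relative MINRES residual.

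## Conclusion

For continuous piecewise monotone $a>0$ and for $\log c$ of bounded variation, the integral $G$ determines the worst-case iteration count of the integration-preconditioned CG method to within a constant that depends only on $p$ and $V$. For bounded measurable coefficients, $G_*$ gives the best bound in terms of $m$, $M$, and $\|c\|_\infty$, up to an absolute number of iterations. We have not proved a lower bound for an individual problem in which $a$ jumps or $c$ has zeros, and our results do not address rounding errors.
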